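# CRITICAL EXPONENTS FOR THE $L_q$ CONSISTENCY OF LOCAL LEAST SQUARES WINDOW ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Window averages are $L_q$ consistent for every $q\ge1$. Spiegelman (1977) also treated, for $q=2$, the least squares line in a window, used only when there are observations on both sides of the point. We determine how far this result extends on the real line. Over all designs, a finite $q$th moment of the response gives $L_q$ consistency exactly when $q=2$. Over bounded densities with finitely many monotone pieces, it does so exactly when $q\le3$. For every $q>3$ and every bandwidth sequence with $b_n\to0$, $nb_n\to\infty$, we construct a noiseless counterexample with a smooth, positive, unimodal density. Over the same piecewise monotone densities and all such bandwidths, the range is $q\le4$ for bounded responses. It is $q\le8$ for a Brownian regression function, when the risk is averaged over the path and $E|X|^{q/2}<\infty$. We find the exponents for every polynomial degree and for tapered windows.

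**Introduction and Model.** Let $(\theta,X),(\theta_1,X_1),\dots,(\theta_n,X_n)$ be independent and identically distributed pairs of real random variables. The law $\mu$ of $X$ is called the design. An estimate $\delta_n$ of $\delta^*(x)=E[\theta\mid X=x]$ is $L_q$ consistent if $E|\delta_n(X)-\delta^*(X)|^q\to0$. Bandwidths $b=b_n$ are nonrandom and always satisfy $b_n\to0$ and $nb_n\to\infty$.

For window averages, $E|\theta|^q<\infty$ suffices under every design (Devroye and Wagner (1980), Spiegelman and Sacks (1980)). Local least squares is less stable. Its variance can be infinite (Seifert and Gasser (1996)), and without modification it is not universally consistent (Györfi et al. (2002), Chapter 5). The known remedies change the fit. Stone (1977) trims the weights, Kohler (2002) bounds the coefficients, and Linke et al. (2022) reweight by spacings. Gaïffas (2005) gives pointwise rates for a regularized fit where the density degenerates.

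Spiegelman (1977) keeps the least squares line and only refuses to extrapolate. His Theorem 1 covers averages for all $q\ge1$. His Theorem 5 covers the line for $q=2$, under conditions on the design and on the residual variance. We show that those conditions can be dropped, but that the range of $q$ is truly limited, even for unimodal densities.

The main result is Theorem 3. The table lists the consequences of our theorems for a fit of degree $m$ whose kernel vanishes to order $\gamma$ at the edge of the window. Here $A=2m+1+\gamma$. Each entry is the exact range of $q\ge1$ in which consistency holds for the whole class and for all bandwidth sequences.

| Design | Response | Range | Spiegelman's estimate |
|---|---|---|---|
| arbitrary | finite $q$th moment | $q=2$ | $q=2$ |
| bounded piecewise monotone density | finite $q$th moment | $mq\le A$ | $q\le3$ |
| the same | bounded | $mq\le A+1$ | $q\le4$ |
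| the same, with a moment of order $q/2$ | Brownian, averaged risk | $(m-\frac12)q\le A+1$ | $q\le8$ |

We know of no earlier determination of these ranges. Two ingredients are borrowed. Lemma 1 uses the exchangeability argument for leverages of Forster and Warmuth (2002). The examples use the familiar fact that least squares can magnify a response at rare, distant design points.

## Section 2. Results for arbitrary designs.

Fix an integer $m\ge1$ and a number $\gamma\ge0$. All polynomials have degree at most $m$. Let
$$K(u)=(1-|u|)^\gamma K_0(u)\quad(|u|<1),\qquad K(u)=0\quad(|u|\ge1),$$
where $K_0$ is positive and continuous on $[-1,1]$. Put $W_i=K((X_i-x)/b)$, and let the polynomial $\hat Q$ minimize $\sum W_i(\theta_i-Q(X_i))^2$.

The leverage $\ell=\ell(x)$ is the least number such that $P(x)^2\le\ell\sum W_iP(X_i)^2$ for all polynomials $P$, with $\ell=\infty$ if there is none. When $\ell<\infty$, evaluation at $x$ is represented by a polynomial $P_x$, in the sense that $P(x)=\sum W_iP_x(X_i)P(X_i)$. Moreover $\sum W_iP_x(X_i)^2=\ell$. With $w_i=W_iP_x(X_i)$, the normal equations and the Cauchy–Schwarz inequality give
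$$\hat Q(x)=\sum w_i\theta_i,\qquad \sum w_i^2\le C\ell,\qquad \hat Q(x)^2\le\ell\sum W_i\theta_i^2.\tag{1}$$
The weights $w_i$ reproduce polynomials. Positive constants $c,C$ never depend on $n$, $b$ or $x$.

Say that $x$ is *bracketed* if its window contains observations $X_i\le x\le X_j$. Let $\Gamma$ be the event that $x$ is bracketed and $\ell\le1$. Our estimate is
$$\delta_n(x)=\hat Q(x)\ \text{ on }\Gamma,\qquad\delta_n(x)=0\ \text{ otherwise.}$$
If $m=1$ and $K=1$ on $(-1,1)$, bracketing gives $P(x)^2\le P(X_i)^2\vee P(X_j)^2$, and hence $\ell\le1$. In that case $\delta_n$ is Spiegelman's estimate, with an observation at $x$ counted on both sides.

Throughout, $1\le q\le r\le\infty$ and $q<\infty$. We call $\delta_n$ *$(r,q)$ consistent* for a design if it is $L_q$ consistent whenever $\|\theta\|_r<\infty$. Working *on the unit scale* means dividing the design points by $b$. On that scale we partition the line into half-open *cells* $I$ of length $1/2$, and $I^*$ is the set of points within distance $1$ of $I$. The sets $I^*$ have bounded overlap.

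**Lemma 1 (Leverage inequality).** For every design, with $x=X$,
$$E\Big[(\ell\wedge1)\sum W_i\theta_i^2\Big]\le CE\theta^2,\qquad E(\ell\wedge1)\to0,\qquad P(\Gamma)\to1.$$
Here $C$ depends only on $m$ and $K$.

**Proof:** Use the unit scale and put $(\theta_0,X_0)=(\theta,X)$. For $0\le j\le n$, let $h_j$ be the least number with $P(X_j)^2\le h_j\sum P(X_i)^2$ for all $P$, the sum running over those $0\le i\le n$ in the cell of $X_j$. Within a cell the $h_j$ are the diagonal entries of an orthogonal projection of rank at most $m+1$. Their sum is therefore at most $m+1$.

If $h_0\le1/2$, move the term $i=0$ to the left and use $K\ge c$ on $[-1/2,1/2]$. This gives $\ell\le Ch_0$. Thus $\ell\wedge1\le Ch_0$ in all cases. By exchangeability, the first expectation is at most
$$\frac C{n+1}\,E\sum_I\ \sum_{j:X_j\in I}h_j\sum_{i:X_i\in I^*}\theta_i^2\le CE\theta^2.$$

Let $\nu$ be the number of occupied cells. Then $Eh_0\le(m+1)E\nu/(n+1)$. A point that is not bracketed is the strict minimum or strict maximum of its cell, which has probability at most $2E\nu/(n+1)$. On the original scale, $E\nu\le4T/b+2+(n+1)P(|X|>T)$ for every $T$. Hence $E\nu=o(n)$. Q.E.D.

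**Comment 1.** For noiseless responses $\theta=g(X)$, the map $g\mapsto\delta_n(X)$ is linear from $L_r(\mu)$ to $L_q$. It is bounded for each $n$, because $|w_i|\le C$ on $\Gamma$. If its norms are unbounded in $n$, the uniform boundedness principle gives one $g\in L_r(\mu)$ with
$$\limsup_nE|\delta_n(X)-g(X)|^q=\infty.\tag{2}$$
Then (2) also holds for every estimate that equals $\hat Q(x)$ on $\Gamma$, including the unmodified local polynomial estimate.

**Theorem 1 (Arbitrary designs).** Fix any bandwidth sequence.

a) If $q\le2\le r$, then $\delta_n$ is $(r,q)$ consistent for every design.

b) Otherwise (2) holds for some design with a bounded density and some $g\in L_r(\mu)$.

**Proof:** a) It suffices to take $q=r=2$. By (1) and Lemma 1, $E\delta_n(X)^2\le CE\theta^2$. By linearity and approximation in $L_2$, we may suppose that $\theta=g(X)+\xi$, where $g$ is bounded and uniformly continuous, $\xi$ is bounded, and $E[\xi\mid X]=0$. On $\Gamma$,
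$$\delta_n(X)-g(X)=\sum w_i\xi_i+\sum w_i\,(g(X_i)-g(X)).$$
The first sum contributes $O(E(\ell\wedge1))$ to the mean square error. By (1), and Lemma 1 with $\theta=1$, the second contributes at most $C\sup_{|t-x|<b}|g(t)-g(x)|^2$. The complement of $\Gamma$ contributes $O(P(\Gamma^c))$. All three terms tend to zero.

b) For small $s$, consider a *block*: the interval $[-2,2]$ with density proportional to $\psi_s$, where $\psi_s=1/s$ on $[0,s]$ and $\psi_s=s^{2m}$ elsewhere. On the block put
$$Q(t)=(t/s)^m,\qquad g_1=Q1_{[0,s]},\qquad g_2=Q-g_1.$$
For $x\in[0,1/2]$, let $T_sg(x)$ be the value at $x$ of the least squares polynomial for $g$ with weight $K(t-x)\psi_s(t)\,dt$.

Use the basis $(t/s)^i$, $0\le i\le m$. Let $M$ be the positive definite matrix with entries $1/(i+j+1)$, let $e$ be the last unit vector, and put $a(x)=\int K(t-x)t^{2m}dt$. As $s\to0$, the normal equations for $g_2$ converge, uniformly in $x$, to
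$$\big(K(-x)M+a(x)ee^T\big)z=a(x)e.$$
The solution $z(x)$ is continuous. Its last coordinate is $\tau/(1+\tau)\in(0,1)$, where $\tau=a(x)e^TM^{-1}e/K(-x)$.

*Case 1: $q>2$.* On $[1/4,1/2]$ we have $s^mT_sg_1(x)\to(1-z_m(x))x^m$ uniformly. Hence $\int|T_sg_1|^q\psi_s\ge cs^{2m-mq}\to\infty$, while $|g_1|\le1$.

*Case 2: $r<2$.* For $u\in[0,1]$, $T_sg_2(su)$ tends uniformly to the nonzero polynomial $\sum z_i(0)u^i$. Hence $\int|T_sg_2|^q\psi_s\ge c$, while $\int|g_2|^r\psi_s\le Cs^{2m-mr}\to0$.

In either case choose $s_j$ so that the relevant function $g$ satisfies $\|T_{s_j}g\|_q\ge j2^j\|g\|_r$ under the block law. Divide mass $2^{-j}$ equally among $\lceil1/(s_jb_n)\rceil$ copies of this block, each scaled by $b_n$, and repeat $g$ on each copy. The density is at most $1$.

For fixed $j$, the expected number of observations in a copy tends to infinity with $n$. The windows of points $x\in[0,1/2]$ stay inside the copy. By Chebyshev's inequality, the normalized sample normal equations converge in probability to the population ones, and $\Gamma$ has probability tending to one. Thus $\delta_n(x)\to T_{s_j}g(x)$ in probability. By Fatou's lemma we can choose $n=n_j$ so that the operator norm in Comment 1 is at least $j/2$, wherever the remaining mass lies. Place the copies for all $j$ on disjoint intervals and apply Comment 1. Q.E.D.

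## Section 3. Piecewise monotone densities.

The preceding densities have infinitely many modes. We now call $f$ *piecewise monotone* if finitely many points cut the line into open intervals on each of which $f$ is monotone. Put
$$A=2m+1+\gamma,\qquad\kappa=1-q/r,\qquad\Delta=mq-A-\kappa,\qquad\rho_n=b_n^{\kappa}(nb_n)^{\Delta/A}.$$

On the unit scale, the intensity of the sample is $\lambda(t)=nbf(bt)$, so that $d\mu=\lambda\,dt/n$. The window is $B_x=(x-1,x+1)$. Define $G(t)=E[|\theta|^q\mid X=t]$ and
$$S(x)=\inf_{P\ne0}\frac{\sum W_iP(X_i)^2}{\sup_{B_x}P^2},\qquad F(x)=\sup_{J\subset B_x}|J|^A\inf_J\lambda,$$
where $J$ ranges over intervals. Clearly $\ell\le1/S$.

**Lemma 2 (Bounds at a point).** For any bounded density and $n\ge2$,
$$P\big(S(x)\le cF(x)\big)\le Ce^{-cF(x)},\tag{3}$$
$$E|\delta_n(x)|^q\le\frac C{1+F(x)}\int_{B_x}G\lambda\,dt+C\left(\frac1{1+F(x)}\int K(t-x)G^{2/q}\lambda\,dt\right)^{q/2}.\tag{4}$$
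The last term may be omitted if $q\le2$. The constants depend only on $m,K,q$.

**Proof:** For (3) we may assume $F>0$. Choose $J$ with $|J|^A\inf_J\lambda\ge F/2$. Cut it into $m+1$ equal open intervals, and let $J_0,\dots,J_m$ be their middle thirds. These have length $\eta=|J|/(3m+3)\le1/3$.

Given $P\ne0$, one of the $m+1$ intervals contains the real part of no root of $P$. For $t$ in its middle third, $t'\in B_x$, and any root $\zeta$,
$$|t'-\zeta|\le|t-\zeta|+2\le(3/\eta)|t-\zeta|.$$
So $|P(t)|\ge(\eta/3)^m\sup_{B_x}|P|$ on that middle third. Also $K(t-x)\ge c\eta^\gamma$ there. Therefore $S\ge c\eta^{A-1}\min_jN_j$, where $N_j$ counts the observations in $J_j$. We have $EN_j\ge cF\eta^{1-A}\ge cF$. The binomial bound $P(N_j\le EN_j/2)\le e^{-EN_j/8}$ proves (3).

It follows that $E(1+S)^{-a}\le C(1+F)^{-a}$ for each $a\ge1$. Split the sample into two nearly equal halves. The same bound holds for the quantities $S',S''$ computed from the halves, and $S\ge S'\vee S''$. Let $Y_i\ge0$ be a function of $(\theta_i,X_i)$. Pairing the sum over each half with the quantity from the other half, we obtain by independence
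$$E\Big(\frac{\sum Y_i}{1+S}\Big)^a\le C(1+F)^{-a}E\Big(\sum Y_i\Big)^a.\tag{5}$$

On $\Gamma$ we have $\ell\le2/(1+S)$ and $|w_i|\le C$. If $S>0$, we also have $\sup_{B_x}P_x^2\le\ell/S\le S^{-2}$. Hence both $\max|w_i|$ and $\sum w_i^2$ are at most $C/(1+S)$.

For $q\le2$, Hölder's inequality gives, on $\Gamma$,
$$|\delta_n(x)|^q\le(\max|w_i|)^{2-q}\Big(\sum w_i^2\Big)^{q-1}\sum_{X_i\in B_x}|\theta_i|^q\le\frac C{1+S}\sum_{X_i\in B_x}|\theta_i|^q.$$
Apply (5) with $a=1$.

For $q>2$, use (1) and (5) with $a=q/2$ and $Y_i=W_i\theta_i^2$. Rosenthal's (1970) inequality for independent nonnegative variables states that
$$E\Big(\sum Y_i\Big)^a\le C_a\Big\{\sum EY_i^a+\Big(\sum EY_i\Big)^a\Big\}.$$
Since $E[\theta^2\mid X=t]\le G(t)^{2/q}$, this gives (4). Q.E.D.

Now let $f$ be bounded and piecewise monotone, and set $f=0$ at the cut points. Constants in upper bounds may depend on $f$. We use two properties of $f$. It has bounded variation, and there are $b_0,c>0$ such that for every $y$,
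$$f\ge cf(y)\ \text{ throughout }(y-b_0,y)\ \text{ or throughout }(y,y+b_0).\tag{6}$$
Away from the cut points, (6) follows from monotonicity. Near a cut point, take the interval leading away from it. If the one-sided limit of $f$ at the cut point is positive, then $f$ is bounded below on that interval. If the limit is zero, then $f$ is nondecreasing in that direction.

Assume $b\le b_0/4$ and return to the unit scale. For a cell $I$ of positive mass put
$$\lambda_I=\sup_I\lambda,\qquad\Lambda_I=\sup_{I^*}\lambda,\qquad V_k=\{x\in I:2^k\le1+F(x)<2^{k+1}\},\quad k\ge0.$$
If $x,y\in I$, both open intervals of length $1/2$ adjacent to $y$ lie in $B_x$. So (6) gives
$$F(x)\ge c\lambda_I\quad(x\in I),\qquad\text{and hence}\qquad\sum_{k:V_k\ne\emptyset}\lambda_I2^{-k}\le C.\tag{7}$$

**Lemma 3 (Edge inequality).** Suppose $V_k\ne\emptyset$. Let $U=\bigcup_{x\in V_k}B_x$, let $v(t)$ be the distance from $t$ to the complement of $U$, and let $s=1\wedge(2^k/\Lambda_I)^{1/A}$. Then $\mu(U)\le Cs\Lambda_I/n$, and
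$$E\big[|\delta_n(X)|^q;X\in V_k\big]\le C\lambda_I2^{-k}\int_U(s\vee v)^{-(mq-A)_+}\,G\,d\mu.\tag{8}$$

**Proof:** Let $x_-=\inf V_k$ and $x_+=\sup V_k$. Then $U=(x_--1,x_++1)$ and $v\le5/4$. Every compact interval $[t_1,t_2]\subset U$ of length less than $1$ lies in some $B_x$ with $x\in V_k$. Indeed, take $x$ near $x_-$ if $t_2<x_-+1$, and near $x_+$ otherwise.

Let $t\in U$. By (6), $\lambda\ge c\lambda(t)$ on an interval of length $v(t)/2$ adjacent to $t$. This interval lies in such a window, so $\lambda(t)v(t)^A\le C2^k$. Since also $2^{-k}\lambda\le s^{-A}$,
$$2^{-k}\lambda\le C(s\vee v)^{-A}\quad\text{on }U.\tag{9}$$
For $s<1$, integrating (9) gives the bound on $\mu(U)$. For $s=1$ that bound is immediate.

Integrate (4) over $V_k$ against $\lambda(x)\,dx/n$. The first term gives at most $C\lambda_I2^{-k}\int_UG\,d\mu$. This settles $q\le2$.

For $q>2$, put $u(x)=(x-x_-)\wedge(x_+-x)$. If $t\in B_x$, then $v(t)\ge u(x)+1-|t-x|$. Therefore
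$$K(t-x)\le Cv(t)^\gamma1\{v(t)>u(x)\}.$$
Hardy's inequality (Hardy, Littlewood and Pólya (1952), Theorem 328) states that for $p>1$ and $\phi\ge0$,
$$\int_0^\infty\Big(\int_u^\infty\phi(v)\,dv\Big)^pdu\le p^p\int_0^\infty(v\phi(v))^p\,dv.$$
Apply it with $p=q/2$ on each half of $U$, using $v$ as coordinate. Since $x\mapsto u(x)$ has slope $\pm1$ and is at most two to one,
$$\int_{V_k}\Big(\int K(t-x)G^{2/q}\lambda\,dt\Big)^{q/2}dx\le C\int_Uv^{(1+\gamma)q/2}\lambda^{q/2}G\,dt.$$
The second term of (4) thus contributes at most
$$C\lambda_I2^{-k}\int_Uv^{(1+\gamma)q/2}(2^{-k}\lambda)^{q/2-1}G\,d\mu.$$
Now use (9) and the identity $(1+\gamma)q/2-A(q/2-1)=A-mq$. Q.E.D.

**Theorem 2 (Moment inequalities).** Let $f$ be bounded and piecewise monotone. For large $n$ there is a set $Z_n$, depending only on $f$ and $b$, such that $\mu(Z_n)\le Cb$ and
$$E\big[|\delta_n(X)|^q;X\notin Z_n\big]\le CE|\theta|^q,\tag{10}$$
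$$E\big[|\delta_n(X)|^q;X\in Z_n\big]\le Cb^\kappa(nb)^{\Delta_+/A}\|\theta\|_r^q.\tag{11}$$
The constants do not depend on $\theta$.

**Proof:** Call a cell *steep* if $\Lambda_I>2\inf_{I^*}\lambda$, and let $Z_n$ be the union of the steep cells. For a steep cell, $\Lambda_I$ is at most twice the oscillation of $\lambda$ on $I^*$. Since $f$ has bounded variation,
$$\sum_{I\text{ steep}}\Lambda_I/n\le Cb.\tag{12}$$
In particular $\mu(Z_n)\le Cb$.

If $I$ is not steep, (7) gives $\Lambda_I\le C2^k$ for each nonempty $V_k$. So $s\ge c$ in Lemma 3. Summing (8) over $k$ by (7), and then over $I$, proves (10).

For any cell, $(1+\Lambda_I)^{-1/A}\le s\le1$ and $1+\Lambda_I\le Cnb$. By Hölder's inequality, the integral in (8) is at most
$$s^{-(mq-A)_+}\mu(U)^\kappa\|\theta1_{I^*}(X)\|_r^q\le C(nb)^{\Delta_+/A}(\Lambda_I/n)^\kappa\|\theta1_{I^*}(X)\|_r^q.$$
Sum over $k$ by (7). Then sum over the steep cells, using Hölder's inequality, (12) and bounded overlap. This proves (11). Q.E.D.

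**Theorem 3 (Exact range of consistency).** Fix a bandwidth sequence, and let $1\le q\le r<\infty$.

a) If $\rho_n$ is bounded, then $\delta_n$ is $(r,q)$ consistent for every bounded piecewise monotone density.

b) If $\rho_n$ is unbounded, then (2) holds for some positive, infinitely differentiable, symmetric, unimodal density and some $g\in L_r(\mu)$.

For $r=\infty$, part b) holds as stated, and part a) holds if $\rho_n\to0$.

**Proof:** a) For large $n$, the factor $b^\kappa(nb)^{\Delta_+/A}$ equals $b^\kappa\vee\rho_n$.

Suppose first that $\theta$ is bounded. Theorem 1 gives $\delta_n(X)\to\delta^*(X)$ in probability. Inequality (10) with exponent $2q$ gives uniform integrability off $Z_n$. On $Z_n$, (11) with $r=\infty$ and the bound on $\mu(Z_n)$ show that the risk is
$$O\big(b(nb)^{(mq-A-1)_+/A}\big).$$
If the given $r$ is infinite, this is $O(b\vee\rho_n)$. If it is finite, this is $O(b^{q/r}(b^\kappa\vee\rho_n))$. In both cases it tends to zero.

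For unbounded $\theta$ and $r<\infty$, Theorem 2 gives $\|\delta_n(X)\|_q\le C\|\theta\|_r$ for all large $n$. Linearity and truncation of $\theta$ finish the proof.

b) Here $\Delta>0$. The density will be a staircase with increasingly severe drops. Let $\epsilon\in(0,1)$ be a constant, chosen below in terms of $m$ and $K$, and put $H_1=1$. Given $H_j$, choose $n_j>n_{j-1}$ and define $\beta_j,s_j,H_{j+1}$ by
$$\beta_j=b_{n_j},\qquad n_j\beta_jH_js_j^A=j,\qquad H_{j+1}=\epsilon H_js_j^A.$$
Since $\rho_n$ is unbounded, $n_j$ can be chosen so that $\beta_j,s_j\le1/4$ and
$$H_j^\kappa(H_j/j)^{\Delta/A}\rho_{n_j}\ge j.\tag{13}$$
Let $\phi$ be smooth, even, nonincreasing on $[0,\infty)$, and equal to $H_j$ on $[j-1,\,j-s_j\beta_j/2]$ for each $j\ge1$. Since $H_{j+1}\le H_j/64$, we have $1\le\int\phi\le3$. Take $f=\phi/\int\phi$.

Fix $j$ and write $n=n_j$, $b=\beta_j$, $s=s_j$. Use the unit scale with origin at the point $j$. Then
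$$\lambda\ge js^{-A}/3\ \text{ on }(-s,-s/2),\qquad\epsilon j/3\le\lambda\le\epsilon j\ \text{ on }[0,2].$$
Put $Q(t)=(t/s)^m$ and $g_j=Q1_{[-2s,0]}$, and take the response $g_j(X)$.

Let $x\in[1-2s,1-s]$. Its window lies in $[-2s,2]$ and contains $(-s,-s/2)$. Thus $F(x)\ge cj$. Each side of $x$ in the window has expected count at least $\epsilon j/6$. By (3), the event that $\Gamma$ holds and $\ell\le C/j$ has probability tending to one as $j\to\infty$, uniformly in these $x$. By Markov's inequality, the number $N$ of observations in $[0,2]$ is at most $8\epsilon j$ with probability at least $3/4$. For large $j$, both events hold together with probability at least $1/2$.

The polynomial $\hat Q-Q$ is the fit to $g_j-Q$. Within the window, this function vanishes to the left of $0$ and is bounded by $(2/s)^m$ to the right. On the two events, (1) gives
$$|\delta_n(x)-Q(x)|^2\le C\ell Ns^{-2m}\le C\epsilon s^{-2m},$$
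where $C$ depends only on $m$ and $K$. Also $Q(x)\ge(2s)^{-m}$. Fixing $\epsilon$ small, we obtain for large $j$
$$P\big(\delta_n(x)\ge\tfrac12(2s)^{-m}\big)\ge\tfrac12,\qquad1-2s\le x\le1-s.\tag{14}$$

These $x$ have $\mu$-mass at least $cH_js^{A+1}b$, and $\|g_j\|_r^q\le C(H_jsb)^{q/r}$. Therefore
$$\frac{E|\delta_n(X)|^q}{\|g_j\|_r^q}\ge c(H_jb)^\kappa s^{-\Delta}=cH_j^\kappa(H_j/j)^{\Delta/A}\rho_n\ge cj.$$
Apply Comment 1. Q.E.D.

**Comment 2.** When $r=q$, the condition is $mq\le A$, whatever the bandwidths. For a local line this is $q\le3$ with the plain window, $q\le4$ with the Epanechnikov kernel, and $q\le6$ with the tricube kernel.

For bounded responses, $\rho_n=b_n(nb_n)^{(mq-A-1)/A}$. This tends to zero for all bandwidth sequences if $mq\le A+1$. Otherwise it is unbounded for $b_n=1/\log(n+2)$. Particular bandwidths can do better. With $b_n=n^{-1/5}$, Spiegelman's estimate is consistent for bounded responses over this class when $q<19/4$, and not when $q>19/4$.

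**Comment 3.** The failure is not caused by noise or by a shortage of data. In the windows used for (14), the counts on both sides of $x$ tend to infinity and the leverage tends to zero, in probability. A thin strip of dense data at the edge of the window determines the fit. Requiring any fixed number of observations on each side would not help.

## Section 4. Brownian paths.

Spiegelman applied his moment inequalities to window averages of a Brownian path. Lemma 3 gives the exact range for the least squares fit. Let $D$ be a two-sided Brownian motion, and let $\theta_i=D(X_i)+\xi_i$. The $\xi_i$ are independent and identically distributed, bounded, and of mean zero. The path, the design points and the noise are independent. Expectations now include the path.

**Theorem 4 (Brownian regression function).** The convergence $E|\delta_n(X)-D(X)|^q\to0$ holds for all bandwidth sequences and all bounded piecewise monotone densities with $E|X|^{q/2}<\infty$ if and only if $(m-\frac12)q\le A+1$.

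**Proof:** Suppose $(m-\frac12)q\le A+1$. By (1) and Hoeffding's inequality, the noise contributes $O(E(\ell\wedge1)^{q/2})$ on $\Gamma$. The complement of $\Gamma$ contributes $O(E[|X|^{q/2};\Gamma^c])$. Both tend to zero by Lemma 1.

It remains to treat the noiseless error on $\Gamma$. For each $V_k$, let $R$ be the linear function agreeing with the path at the endpoints of $U$. The weights reproduce $R$, so for $x\in V_k$ we may replace $D$ by $D-R$. On the unit scale this is a Brownian bridge on $U$, with variance at most $bv(t)$. Its value at $x$ has $q$th moment at most $Cb^{q/2}$.

To bound its fit, apply (8) given the path, and then average. Since $q/2-(mq-A)_+\ge-1$, the averaged integral in (8) is at most
$$Cb^{q/2}\int_U(s\vee v)^{q/2-(mq-A)_+}d\mu\le Cb^{q/2}\mu(U)/s\le Cb^{q/2}\Lambda_I/n.$$
We have $\sum_I\Lambda_I/n\le C$, by (12) for the steep cells and by $\Lambda_I/n\le C\mu(I)$ for the others. With (7), the noiseless error on $\Gamma$ contributes $O(b^{q/2})$.

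Conversely, suppose $(m-\frac12)q>A+1$, and take $b_n=1/\log(n+2)$. Build the staircase of Theorem 3, replacing (13) by
$$H_j\,\beta_j^{1+q/2}\,s_j^{A+1-(m-1/2)q}\ge j.$$
This is possible because, for fixed $j$, $s_j$ decreases like a power of $n_j$ up to a logarithm. The resulting density has all moments.

Extend $g_j$ linearly to zero over $[-3s,-2s]$. This does not affect (14). On the original scale, $g_j$ is then absolutely continuous, $g_j(0)=0$, and $\int(g_j')^2\le C/(sb)$.

Given the design, on $\Gamma$ the sum $\sum w_iD(X_i)$ is centered normal with some variance $\sigma^2$. Writing it as a Wiener integral and applying the Cauchy–Schwarz inequality gives
$$\Big(\sum w_ig_j(X_i)\Big)^2\le\sigma^2\int(g_j')^2.$$
On the event in (14), therefore, $\sigma\ge c(sb)^{1/2}s^{-m}$. By Jensen's inequality, the noise cannot reduce the $q$th moment. Hence, for $n=n_j$ and large $j$,
$$E|\delta_n(X)|^q\ge cH_js^{A+1}b\,(sb)^{q/2}s^{-mq}\ge cj,$$
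whereas $E|D(X)|^q<\infty$. Q.E.D.

**Conclusions:** Refusing to extrapolate makes the local least squares line $L_2$ consistent under every design, with only a second moment assumed. It does not give the line the consistency in every $L_q$ that window averages have. For bounded piecewise monotone densities, the exact range is set by the degree of the fit and the shape of the kernel at its edge. The lower bounds concern the least squares value itself, and do not apply to trimmed or clipped fits. Some questions remain.

1. What are the exponents for unimodal densities in several dimensions?
2. Which piecewise monotone densities give consistency for bounded responses when $\rho_n$ is bounded but does not tend to zero?
3. Does Theorem 4 hold, including its endpoint, for almost every fixed path?
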